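# THE PRICE OF UNKNOWN TRADE-OFFS IN LEARNING STACKELBERG EQUILIBRIA FROM PREFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A regulator who steers self-interested agents can often measure $m$ objectives without knowing how to weigh them, and learns only whether each outcome is preferred to the previous one. The existing guarantee for this problem requires a kernel model of the agents' equilibrium response. We remove the model and determine the worst-case price of not knowing the weights. Any algorithm with regret $\mathcal R(n)$ for *given* weights can be converted, as a black box, into one that learns from consecutive preferences. For bounded weights, accurate responses and long horizons, the resulting regret is
$$\widetilde O\big(m^{3/2}\,\mathcal R(T/m)+m\sqrt T\big),$$
with every interaction of the subroutine counted. We prove a matching lower bound, up to logarithms, for every concave rate $\mathcal R$. The conversion runs the subroutine on weights of both signs, and this is necessary. There are games in which every known nonnegative weighting can be optimized with zero regret, yet a leader learning nonnegative weights from preferences has linear regret for $e^{\Omega(m)}$ rounds. An overhead of $2^{O(m)}$ suffices in that case.

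## 1 INTRODUCTION

Taxes, tolls and subsidies act on society through the equilibrium of the agents who face them. Choosing them is a Stackelberg problem: a leader commits to an intervention, followers settle into an equilibrium, and the leader bears the cost of the result. This cost usually combines several measurable objectives, such as emissions and prices, with weights that nobody can state in advance. The leader must then learn two things at once: which outcomes it can bring about, and which of them it wants.

Most work addresses the first task alone. If the leader can evaluate its cost, it can treat the followers as a black box and use convex optimization (Roth et al., 2016), zeroth-order descent (Maheshwari et al., 2024) or kernel methods (Maddux et al., 2025). Anonymous (2026), our starting point, introduced the joint problem. There the leader sees the objective values and a noisy comparison of each outcome with its predecessor. If the equilibrium objectives lie in known reproducing kernel Hilbert spaces (RKHS), an optimistic rule has regret $\widetilde O(m\sqrt{\kappa\gamma_TT})$. Here $\gamma_T$ is the information gain, and $\kappa$ is exponential in the range of the cost. The analysis needs confidence bands for the whole equilibrium map. It does not say what happens in other games, or how much of the regret is due to the unknown weights.

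Several reductions from preference learning are known, but none settles this. Ailon et al. (2014) and Wang et al. (2023) use subroutines that already learn an *unknown* reward from numerical feedback. Shao et al. (2023) elicit linear weights by exact planning in a known model. Schlaginhaufen et al. (2025) obtain regret $\widetilde O(m^{3/2}\sqrt{\kappa T})$ from a known-reward solver. They call it afresh in every round, and its interactions do not enter the regret. For linear bandits, Gopalan (2027) attains $O(m\sqrt T)$ with one exact optimization per round. A Stackelberg leader has no free solver. Each optimization is a learning process conducted on the real followers, and its mistakes are charged at the true weights. This leads to our question:

*If a leader could learn a Stackelberg equilibrium when told its trade-off, how much more must it pay when it only receives preferences between its own consecutive outcomes?*

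Our contributions are as follows.

- In Section 3, we give a reduction that makes no structural assumption on the equilibrium map. Theorem 3.4 bounds its regret by four times that of $\widetilde O(m)$ known-weight runs, plus a statistical term. With accurate followers, $\kappa$ appears only in a term that is polylogarithmic in $T$.
- In Section 4, Theorem 4.1 shows that the rate $m^{3/2}\mathcal R(T/m)+m\sqrt T$ cannot be improved in general. The lower bound applies to all leaders, whether or not they use a reduction.
- Theorem 4.2 shows that the price becomes $2^{\Theta(m)}$ if the known-weight problem is solvable only for nonnegative weights. This holds even when all true weights are within a factor of three of each other.

Our upper bound builds on the mechanism of Gopalan (2027). He freezes the mean of a Gaussian sampler over doubling stages and cancels the estimation error through a convex potential; see also Wagenmaker et al. (2021). His argument averages over a fresh sample and an exact optimizer in every round. We can afford only $\widetilde O(m)$ samples, each handed to an imperfect learner for a time that depends on the sample. We therefore use opposite perturbations and an argument about medians that holds along the realized trajectory. We also use determinant doubling (Abbasi-Yadkori et al., 2011), and warm-up and self-bounding ideas from logistic bandits (Abeille et al., 2021; Jun et al., 2021; Faury et al., 2022).

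**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, $\|u\|_V^2=u^\top Vu$, and $[n]=\{1,\dots,n\}$. The vector $G$ is standard Gaussian in $\mathbb R^m$, and $\mathrm s(u)=1/(1+e^{-u})$. The notation $\widetilde O$ hides absolute constants and fixed powers of $\log(mST/\delta)$. All maps are assumed measurable.

## 2 PROBLEM SETUP

The leader chooses $\pi\in\Pi$, and the followers play a game with a unique Nash equilibrium $x^\star(\pi)$. The objectives $\varphi(\pi,x)\in\mathbb R^m$ are scaled so that $\|\varphi\|\le1$. The equilibrium feature map and the leader's cost are
$$f(\pi)=\varphi(\pi,x^\star(\pi)),\qquad J(\pi)=\langle\theta^\star,f(\pi)\rangle .$$
Both $f$ and $\theta^\star$ are unknown. The leader knows a bound $S\ge1$ on $\|\theta^\star\|$. A minimizer of $J$, together with the followers' response, is a Stackelberg equilibrium.

### 2.1 Information structure and regularity

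In round $t$, the leader announces $\pi^t$, the followers return an approximate equilibrium $x^t$, and the leader observes the outcome $z^t=\varphi(\pi^t,x^t)$. Only the following features of this interaction matter.

**Definition 2.1 (Environment).** An environment consists of a map $f$ from $\Pi$ to the unit ball and, for each $\pi$, a nonempty set $\mathcal Q(\pi)$ of observation laws. An observation contains an outcome $z$ in the unit ball, and possibly side information. In round $t$, a *response rule* selects a law in $\mathcal Q(\pi^t)$ and the observation is drawn from it. The rule may use past actions, past observations and private randomness.

**Assumption 2.2 (Response accuracy).** Every $Q\in\mathcal Q(\pi)$ satisfies
$$\|\mathbb E_Q z-f(\pi)\|\le\eta,\qquad Q\big(\|z-f(\pi)\|>1/S\big)\le q .$$

**Assumption 2.3 (Leader feedback).** For $t\ge2$, the leader receives the Bradley–Terry bit
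$$y^t=\mathbb 1\{U^t\le \mathrm s(\langle\theta^\star,z^{t-1}-z^t\rangle)\}.$$
The $U^t$ are independent uniform variables on $[0,1]$, independent of all other sources of randomness. The followers do not observe the bits.

We write $\kappa=1/\mathrm s'(2S)$. Exact responses have $\eta=q=0$. Anonymous (2026) assumes an $L_\varphi$-Lipschitz $\varphi$ and a mean-square equilibrium error of at most $CK^{-c}$ after $K$ inner iterations. Reading that bound conditionally on the past gives $\eta^2=L_\varphi^2CK^{-c}$ and $q\le S^2\eta^2$. Episodic reinforcement learning is another special case: $\pi$ is a policy, $z$ is the feature vector of a trajectory, $\eta=0$ and $q=1$.

### 2.2 Learning objective

For $\theta\in\mathbb R^m$, define the gap and the regret by
$$g_\theta(\pi)=\langle\theta,f(\pi)\rangle-\inf_{\pi'}\langle\theta,f(\pi')\rangle,\qquad R^T=\sum_{t=1}^Tg_{\theta^\star}(\pi^t).$$
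Charging realized costs instead changes the expected regret by at most $S\eta T$. The action of a uniformly drawn round has expected gap $\mathbb ER^T/T$, so a regret bound also yields an approximate Stackelberg policy.

**Definition 2.4 (Informed algorithm).** An informed algorithm $\mathcal A(\theta)$ receives weights $\theta$ and a horizon $n$. It sees its own observations and no preferences. It has *regret $\mathcal R(n)$ on $\Theta\subseteq\mathbb R^m$* for a class of environments if
$$\mathbb E\sum_{t=1}^n g_\theta(\pi^t)\le\|\theta\|\,\mathcal R(n)$$
for every $\theta\in\Theta$, every environment in the class and every response rule.

An informed algorithm must still learn $f$. The factor $\|\theta\|$ is only a normalization, since gaps are homogeneous in $\theta$.

## 3 LEARNING STACKELBERG EQUILIBRIA

Once a single copy of $\mathcal A$ converges, comparisons between its consecutive outcomes stop being informative. We therefore alternate between two copies with weights $\hat\theta-\zeta$ and $\hat\theta+\zeta$. Here $\hat\theta$ is an estimate and $\zeta$ is a Gaussian perturbation. Rounds $2i-1$ and $2i$ form *pair* $i$, with $\Delta_i=z^{2i-1}-z^{2i}$ and $y_i=y^{2i}$. The remaining bits are ignored. For $\delta\in(0,1)$, set
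$$\iota=\lceil\log_2(32S^2mT/\delta)\rceil,\quad k=8m\iota,\quad \alpha=8000\,\iota,\quad\beta^2=6\kappa m\iota,\quad\rho=m^{-1/2}.$$
Stage $\ell$ consists of $k$ *cells* of $2^{\ell-1}$ pairs each, so it has $N_\ell=k2^{\ell-1}$ pairs.

---

**Algorithm 1** From known weights to preferences

**Input:** $T,\delta,S$, and an informed algorithm $\mathcal A$ with horizon $\lceil T/m\rceil$.

Set $\hat\theta_1=\bar\theta=0$ and $P=I/(8S^2)$. For stages $\ell=1,2,\dots$, until round $T$:

1. Set $V=P$ and $\mathcal I=\emptyset$.
2. For each pair $i$ of the stage:
   - If $i$ opens a cell, or if $\det V>2\det V_0$, set $V_0=V$ and draw a fresh $\zeta=\alpha V^{-1/2}G$. Replace the running copies by new copies $\mathcal A(\hat\theta_\ell-\zeta)$ and $\mathcal A(\hat\theta_\ell+\zeta)$.
   - Obtain the copies' actions $\pi_i^-,\pi_i^+$ and announce them in this order. Give each copy its own observation.
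   - If $\|\Delta_i\|_{P^{-1}}>\rho$, call the pair *novel*. Add $\Delta_i\Delta_i^\top/(2\beta^2)$ to both $P$ and $V$. Read $y_i$, and let $\bar\theta$ maximize the likelihood of all novel pairs so far over $\|\theta\|\le S$.
   - Otherwise call it *routine*. Record $c_i=\langle\bar\theta,\Delta_i\rangle$ and $w_i=\mathrm s'(c_i)$. Add $w_i\Delta_i\Delta_i^\top$ to $V$, add $i$ to $\mathcal I$, and leave $y_i$ unread.
3. Read $(y_i)_{i\in\mathcal I}$ and compute $\hat\theta_{\ell+1}$ from (1).

---

Let $\mathrm s_i$ be the $C^1$ function that equals $\mathrm s$ on $[c_i-\rho,c_i+\rho]$ and is affine on either side. The estimate $\hat\theta_{\ell+1}$ solves
$$P(\theta-\bar\theta)+\sum_{i\in\mathcal I}\big(\mathrm s_i(\langle\theta,\Delta_i\rangle)-y_i\big)\Delta_i=0. \tag{1}$$
The left side is the gradient of a strongly convex function, so there is exactly one solution. Apart from running $\mathcal A$, the algorithm uses only linear algebra and convex minimization in dimension $m$. It does not need to know $\mathcal R$, $\eta$ or $q$.

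### 3.1 Regret analysis

Comparisons cannot identify $\theta^\star$ in directions along which the outcomes do not vary. We therefore measure an error by its effect on decisions. Let $Z$ be the closure of $f(\Pi)$, let $z^\star$ minimize $\langle\theta^\star,\cdot\rangle$ on $Z$, and define
$$r(z)=\langle\theta^\star,z-z^\star\rangle,\qquad D(u)=\max_{z\in Z}\big\{|\langle u,z-z^\star\rangle|-r(z)\big\}.$$
This is a symmetric form of the potential of Gopalan (2027). It is convex, even and nonnegative, and $D(0)=0$. Let $\mu(V)$ be the smallest median of $D(\frac23\alpha V^{-1/2}G)$. Write $V_\ell$ for the matrix $V$ at the end of stage $\ell$, and $\zeta_i$ for the perturbation used at pair $i$.

The analysis has three parts. Lemma 3.1 bounds the regret of a pair, with a surplus that depends on the perturbation. Lemma 3.2 shows that this surplus accumulates although perturbations are rarely redrawn. Lemma 3.3 shows that it pays for the estimation error of the next stage.

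**Lemma 3.1 (Opposite perturbations).** *For all $\hat\theta,\zeta\in\mathbb R^m$ and $\pi^\pm\in\Pi$,*
$$\begin{aligned}g_{\theta^\star}(\pi^+)+g_{\theta^\star}(\pi^-)+3D(\tfrac23\zeta)\le{}&2\big[g_{\hat\theta+\zeta}(\pi^+)+g_{\hat\theta-\zeta}(\pi^-)+\langle\zeta,f(\pi^-)-f(\pi^+)\rangle\big]\\&+3D\big(2(\hat\theta-\theta^\star)\big).\end{aligned}$$

**Lemma 3.2 (Rare resampling).** *Algorithm 1 draws at most $9m\iota^2$ perturbations, and uses each for at most $\lceil T/m\rceil$ pairs. For each completed stage $\ell$, with probability at least $1-e^{-\iota}$,*
$$\sum_{i\text{ in stage }\ell}D(\tfrac23\zeta_i)\ge N_\ell\,\mu(V_\ell)/8 .$$

**Lemma 3.3 (Preference confidence).** *With probability at least $1-(2T+1)e^{-\iota}$, we have $\|\bar\theta-\theta^\star\|_P\le1$ at all times, and every completed stage satisfies*
$$D\big(2(\hat\theta_{\ell+1}-\theta^\star)\big)\le\mu(V_\ell)/16,\qquad\|\hat\theta_{\ell+1}-\theta^\star\|_{V_\ell}\le99\,\iota\sqrt m .$$

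Let $R^T_{\mathcal A}$ be the total regret of all copies of $\mathcal A$, each measured with the weights it was given.

**Theorem 3.4 (Regret bound).** *Let Assumptions 2.2 and 2.3 hold. For any $\mathcal A$, Algorithm 1 launches $\widetilde O(m)$ copies. With probability at least $1-\delta$, all their weights have norm $\widetilde O(S\sqrt m)$ and*
$$R^T\le4R^T_{\mathcal A}+\widetilde O\Big(m\sqrt{(1+\kappa q)T}+S\sqrt m\,\eta T+\kappa Sm^{7/2}\Big). \tag{2}$$
*If $\mathcal A$ has regret $\mathcal R$ on $\mathbb R^m$, $T\ge2$ and $\delta=1/T$, then*
$$\mathbb ER^T\le\widetilde O\Big(\underbrace{Sm^{3/2}\mathcal R(\lceil T/m\rceil)}_{\text{(I) unknown game}}+\underbrace{m\sqrt T+\kappa Sm^{7/2}}_{\text{(II) unknown trade-off}}+\underbrace{m\sqrt{\kappa qT}+S\sqrt m\,\eta T}_{\text{(III) inexact responses}}\Big). \tag{3}$$

For a class of environments, let $\mathsf R_{\rm inf}(T)$ be the infimum of the achievable values $\mathcal R(T)$ on $\mathbb R^m$. Let $\mathsf R_{\rm pref}(T)$ be the minimax expected regret from preferences over $\|\theta^\star\|\le S$.

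**Corollary 3.5 (Equivalence).** *Fix $m$ and $S$. Every class of environments with $\eta=0$ satisfies*
$$\mathsf R_{\rm inf}(T)\le\mathsf R_{\rm pref}(T)\le\widetilde O\big(\mathsf R_{\rm inf}(T)+\sqrt T\big).$$

Thus replacing known weights by preferences never changes a regret exponent that is at least $1/2$. In reinforcement learning, a known-reward guarantee $\mathcal R(n)=a\sqrt n$ becomes $\widetilde O((Sa+\sqrt\kappa)m\sqrt T)$ for large $T$, with every episode counted. For Stackelberg games, we record two instances.

**Corollary 3.6 (Inexact followers).** *Let $T\ge\max\{m,2\}$, and suppose that $\mathbb E_Q\|z-f(\pi)\|^2\le1/T$ for all $\pi$ and $Q\in\mathcal Q(\pi)$. This holds with $K\ge(L_\varphi^2CT)^{1/c}$ inner iterations.*

*(a) If $\Pi=[0,1]^p$ with $p\ge2$, and $f$ is $L_f$-Lipschitz for the sup norm on $\Pi$, then a leader attains*
$$\mathbb ER^T=\widetilde O\big(SL_fm^{1/2+1/p}T^{1-1/p}+Sm\sqrt T+\kappa Sm^{7/2}\big).$$

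*(b) Suppose that the $f_j$ lie in a common RKHS $\mathcal H$ with kernel bounded by one, and that $\sum_j\|f_j\|_{\mathcal H}^2\le B_f^2$. Let $\gamma_T\ge1$ bound the information gain at unit regularization. Then a leader attains*
$$\mathbb ER^T=\widetilde O\big(S(1+B_f)\,m\sqrt{\gamma_TT}+\kappa Sm^{7/2}\big).$$

Part (a) applies to strongly monotone games with Lipschitz data (Anonymous, 2026, Proposition B.2), including those whose equilibrium map has kinks. Part (b) recovers the kernel rate without the exponential factor $\sqrt\kappa$ in the leading term.

## 4 THE PRICE OF UNKNOWN TRADE-OFFS

The factor $m^{3/2}$ in (3) has two sources. The subroutine is restarted about $m$ times as new outcome directions appear. Moreover, weights chosen in ignorance have correlation only about $m^{-1/2}$ with an undiscovered direction, so each run must be $\sqrt m$ times more accurate. One class of games forces both losses.

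**Theorem 4.1 (Matching lower bound).** *Let $m\ge2$ and $T\ge m^2$. Let $\mathcal R$ be concave and nondecreasing on $[0,\infty)$, with $\mathcal R(0)=0$. There is a class of strongly monotone Stackelberg games, with finite $\Pi$ and exact responses, such that:*

1. *An informed algorithm has regret $\mathcal R(n)$ on $\mathbb R^m$ for every $n\le T$.*
2. *For every leader learning from preferences, some game in the class and some $\|\theta^\star\|\le S$ give*
$$\mathbb ER^T\ge c_0\min\Big\{ST,\ \frac{Sm^{3/2}\mathcal R(T/m)}{\sqrt{\log T}}+m\sqrt T\Big\},$$
*where $c_0>0$ is an absolute constant.*

For exact responses and $T\ge\kappa^2S^2m^5$, the largest minimax regret among classes with informed regret $\mathcal R$ is therefore
$$\widetilde\Theta\big(\min\{ST,\ Sm^{3/2}\mathcal R(T/m)+m\sqrt T\}\big).$$

Algorithm 1 may ask its subroutine to *increase* an objective that everyone agrees is harmful. When $\theta^\star$ is known to be nonnegative, one might expect that solving all nonnegative weighted sums is enough. The next theorem shows that it is enough only at an exponential price.

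**Theorem 4.2 (Nonnegative weights).**

*(a) For every even $m$, there is a class of strongly monotone games with exact responses in which an informed algorithm has zero regret on $\mathbb R^m_+$, and the following holds. For every $T\le\frac12e^{m/64}$, every leader learning from preferences has $\mathbb ER^T\ge ST/12$ on some instance whose weights are positive and within a factor of three of each other.*

*(b) Let Assumptions 2.2 and 2.3 hold, with $\theta^\star\in\mathbb R_+^m$. If an informed algorithm has regret $\mathcal R(T)$ on $\mathbb R^m_+$, then a leader learning from preferences attains*
$$\mathbb ER^T\le2^{O(m)}\,\widetilde O\big(S\mathcal R(T)+\sqrt{\kappa T}+S\eta T\big).$$

Part (a) arises because only realized outcomes can be compared. The evaluator is indifferent among all outcomes that are easy to reach, and the one better outcome is reached only by nearly guessing the weights.

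## 5 CONCLUSION

Learning a Stackelberg equilibrium from consecutive preferences reduces to learning one with known weights, whatever the followers' game. The worst-case regret is $m^{3/2}\mathcal R(T/m)+m\sqrt T$ up to logarithms when weights of both signs can be handled. The overhead is exponential in $m$ when only nonnegative weights can.

The lower bounds are worst-case over classes of games, so a particular class may admit a smaller overhead. We have not optimized the term $\kappa Sm^{7/2}$, and we do not know whether $\kappa$ can be removed from it for exact responses. The results also rely on a linear cost and a known comparison model.

## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

M. Abeille, L. Faury, and C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*, 2021.

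N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. *ICML*, 2014.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

Anonymous. Learning Stackelberg equilibria from preferences over unknown multi-objective trade-offs. Submitted to ICLR 2027, 2026.

L. Faury, M. Abeille, K.-S. Jun, and C. Calauzènes. Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*, 2022.

A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.

K.-S. Jun, L. Jain, B. Mason, and H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*, 2021.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Ann. Probab.*, 33(3), 2005.

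T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024.

A. Maddux, M. Maljkovic, N. Geroliminis, and M. Kamgarpour. No-regret learning in Stackelberg games with an application to electric ride-hailing. *CDC*, 2025.

C. Maheshwari, J. Cheng, S. Sastry, L. Ratliff, and E. Mazumdar. Follower agnostic learning in Stackelberg games. *CDC*, 2024.

S. A. Piyavskii. An algorithm for finding the absolute extremum of a function. *USSR Comput. Math. Math. Phys.*, 12(4), 1972.

A. Roth, J. Ullman, and Z. S. Wu. Watch and learn: optimizing from revealed preferences feedback. *STOC*, 2016.

A. Schlaginhaufen, R. Ouhamma, and M. Kamgarpour. Efficient preference-based reinforcement learning: randomized exploration meets experimental design. *NeurIPS*, 2025.

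H. Shao, L. Cohen, A. Blum, Y. Mansour, A. Saha, and M. R. Walter. Eliciting user preferences for personalized multi-objective decision making through comparative feedback. *NeurIPS*, 2023.

N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

A. Wagenmaker, J. Katz-Samuels, and K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

Y. Wang, Q. Liu, and C. Jin. Is RLHF more difficult than standard RL? *NeurIPS*, 2023.

## A AUXILIARY RESULTS

Every update adds a positive semidefinite matrix of norm at most one to $P$ or $V$. Hence both matrices lie between $P_{\rm init}=I/(8S^2)$ and $P_{\rm init}+TI$, and
$$\det P_{\rm init}\le\det P\le\det V\le2^{m\iota}\det P_{\rm init}. \tag{4}$$

Let $X_i\in[0,b]$ be a finite adapted sequence with conditional means $\mathbb E_iX_i$. Each of the inequalities
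$$\sum_i\mathbb E_iX_i\le2\sum_iX_i+2b\iota,\qquad\sum_iX_i\le2\sum_i\mathbb E_iX_i+b\iota \tag{5}$$
holds with probability at least $1-e^{-\iota}$. This follows from the exponential supermartingales given by $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$.

The next lemma follows the argument of Lee et al. (2024).

**Lemma A.1 (Coarse confidence).** *Select at most $T$ comparisons, each before its bit is read. Let $\bar\theta$ be their running maximum likelihood estimate over $\|\theta\|\le S$. Let $P=P_{\rm init}+\sum\Delta\Delta^\top/(2\beta^2)$, summed over the selected differences. With probability at least $1-e^{-\iota}$, we have $\|\bar\theta-\theta^\star\|_P\le1$ at all times.*

*Proof.* Let $\mathcal L$ be the running negative log-likelihood, which is $2T$-Lipschitz. Let $\mathbb B$ be the ball of radius $S$. The average of $e^{\mathcal L(\theta^\star)-\mathcal L(\theta)}$ over $\theta\in\mathbb B$ is a nonnegative martingale with mean one. By Ville's inequality, it stays below $e^\iota$ with probability at least $1-e^{-\iota}$.

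For $a=1/(4ST)$, the set $(1-a)\bar\theta+a\mathbb B$ occupies a fraction $a^m$ of $\mathbb B$. On this set, $\mathcal L\le\mathcal L(\bar\theta)+1$. Therefore
$$\mathcal L(\theta^\star)-\mathcal L(\bar\theta)\le\iota+1+m\log(4ST)\le3m\iota .$$
By first-order optimality and Taylor's theorem, the left side is at least $\sum\langle\theta^\star-\bar\theta,\Delta\rangle^2/(2\kappa)$. So this sum is at most $\beta^2$. Since $\|\bar\theta-\theta^\star\|\le2S$, we obtain $\|\bar\theta-\theta^\star\|_P^2\le\frac12+\frac12$. ∎

**Lemma A.2 (Gaussian comparison).** *Let $\xi_i\in[-1,1]$ be independent and centered. Let $a_i\in\mathbb R^m$ be fixed vectors with $\|a_i\|\le m^{-1/2}$ and $\sum_i\mathbb E\xi_i^2\,a_ia_i^\top\preceq eI$. Let $\mathsf N$ be a seminorm with $\mathsf N\le2\|\cdot\|$ and $\mathbb E\mathsf N(G)\le3$. Then $W=\sum_i\xi_ia_i$ satisfies $\mathbb P(\mathsf N(W)>32\iota)\le e^{-\iota}$.*

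*Proof.* Put $\Sigma=\sum_i\xi_i^2a_ia_i^\top$. Bounding its fluctuation in Frobenius norm gives
$$\mathbb E\|\Sigma\|\le e+\Big(\sum_i\mathbb E\xi_i^4\|a_i\|^4\Big)^{1/2}\le e+\big(m^{-1}\operatorname{tr}\mathbb E\Sigma\big)^{1/2}\le e+\sqrt e .$$
Symmetrize, and then replace the random signs by independent standard Gaussians $h_i$. This gives
$$\mathbb E\mathsf N(W)\le\sqrt{2\pi}\;\mathbb E\mathsf N\Big(\sum_ih_i\xi_ia_i\Big)\le\sqrt{2\pi}\;\mathbb E\|\Sigma\|^{1/2}\;\mathbb E\mathsf N(G)\le16 .$$
The middle step uses Jensen's inequality and the fact that, given $\xi$, the sum is Gaussian with covariance $\Sigma\preceq\|\Sigma\|I$.

We now use Klein & Rio (2005, Theorem 1.1). Let $Y$ be a countable supremum of sums of independent centered terms bounded by $b$, where each sum has variance at most $v$. Then
$$\mathbb P(Y\ge\mathbb EY+u)\le\exp\Big(-\frac{u^2}{2v+4b\,\mathbb EY+3bu}\Big).$$
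The seminorm $\mathsf N$ is a countable supremum of linear forms of norm at most $2$. We may thus take $Y=\mathsf N(W)$, $b=2$ and $v=4e$. The denominator is at most $150+6u$, and $u=16\iota$ gives the claim. ∎

**Lemma A.3 (Interleaving).** *Launch a fresh copy of $\mathcal A(\theta)$ with horizon $n$, where $\theta\in\Theta$ depends on the past. Interleave its rounds with other rounds, and stop it adaptively after at most $n$ of its own rounds. Conditionally on the history at launch, its expected regret is at most $\|\theta\|\mathcal R(n)$.*

*Proof.* From the copy's point of view, the rest of the interaction is the internal state of a randomized response rule. After the copy is stopped, continue it virtually under any response rule. Gaps are nonnegative, so this can only increase its regret. Definition 2.4 now applies. ∎

## B REGRET ANALYSIS: PROOFS

### B.1 Proof of Lemma 3.1

Write $u^\pm=f(\pi^\pm)$, and let $a$ be the expression in square brackets. For any $z,z'\in Z$, compare the two gaps with $z$ and $z'$ respectively. This gives
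$$a\ge\langle\hat\theta,u^++u^--z-z'\rangle+\langle\zeta,z'-z\rangle .$$
Put $\hat r(z)=\langle\hat\theta,z-z^\star\rangle$. Taking either comparison point to be $z^\star$ shows that, for every $z\in Z$,
$$a\ge\hat r(u^+)+\hat r(u^-)-\hat r(z)+|\langle\zeta,z-z^\star\rangle| .$$
Let $\varepsilon=D(2(\hat\theta-\theta^\star))$. By the definition of $D$, we have $2|\hat r-r|\le r+\varepsilon$ on $Z$. Hence
$$2a\ge r(u^+)+r(u^-)-3\varepsilon+3\big(|\langle\tfrac23\zeta,z-z^\star\rangle|-r(z)\big).$$
Maximizing over $z$ completes the proof. ∎

### B.2 Proof of Lemma 3.2

The matrix $V$ increases within a stage. By (4), at most $m\iota=k/8$ draws in a stage occur after the start of their cell. There are at most $\iota$ stages, so there are at most $9m\iota^2$ draws. If stage $\ell$ is reached, then $k(2^{\ell-1}-1)<T/2$. Its cells therefore have at most $\lceil T/m\rceil$ pairs.

Anderson's inequality (1955) states that enlarging the covariance of a centered Gaussian cannot increase the probability of a symmetric convex set. The sublevel sets of $D$ are symmetric and convex. Hence $\mu(V)\ge\mu(V_\ell)$ throughout stage $\ell$.

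Call a cell *good* if its first draw satisfies $D(\frac23\zeta)\ge\mu(V)$, where $V$ is the matrix at that draw. Given the past, this has probability at least $1/2$. By the Azuma–Hoeffding inequality, at least $k/4$ cells are good, except with probability $e^{-k/8}\le e^{-\iota}$. At least $k/8$ of the good cells contain no second draw. Each of these contributes at least $2^{\ell-1}\mu(V_\ell)$ to the sum, and all other terms are nonnegative. ∎

### B.3 Proof of Lemma 3.3

The first claim is Lemma A.1. Fix a completed stage $\ell$, and write $V=V_\ell$.

**Independence.** A pair is classified before its bit is read. We may therefore generate novel and routine bits from two independent arrays of uniform variables, without changing the law of the process. The routine variables of stage $\ell$ affect neither the leader nor the followers during that stage.

Condition on the history up to the end of the stage, excluding its unread bits. The routine bits are then independent Bernoulli variables with means $p_i=\mathrm s(\langle\theta^\star,\Delta_i\rangle)$. This history also determines whether the bound of Lemma A.1 has held so far. Assume that it has.

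**Linearization.** For $i\in\mathcal I$, Cauchy–Schwarz gives $|\langle\theta^\star,\Delta_i\rangle-c_i|\le\rho$. Hence $p_i=\mathrm s_i(\langle\theta^\star,\Delta_i\rangle)$. Since $|\mathrm s''|\le\mathrm s'$, we have $e^{-\rho}w_i\le\mathrm s_i'\le e^\rho w_i$ everywhere.

Put $\xi_i=y_i-p_i$ and $a_i=V^{-1/2}\Delta_i$. Then $\mathbb E\xi_i^2\le ew_i$ and $\sum_iw_ia_ia_i^\top\preceq I$. Also $\|a_i\|\le\rho$, because $V$ dominates every earlier $P$. Thus Lemma A.2 applies to $W=\sum_{i\in\mathcal I}\xi_ia_i$.

By (1) and the mean value theorem,
$$H(\hat\theta_{\ell+1}-\theta^\star)=P(\bar\theta-\theta^\star)+\sum_{i\in\mathcal I}\xi_i\Delta_i,\qquad e^{-\rho}V\preceq H\preceq e^\rho V .$$
Consequently
$$u:=V^{1/2}(\hat\theta_{\ell+1}-\theta^\star)=(I+E)(b+W), \tag{6}$$
where $E=V^{1/2}H^{-1}V^{1/2}-I$ and $b=V^{-1/2}P(\bar\theta-\theta^\star)$. These satisfy $\|E\|\le e^\rho-1\le2\rho$ and $\|b\|\le\|\bar\theta-\theta^\star\|_P\le1$.

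**Comparison with the perturbation.** The set
$$\mathcal K=\{v:D(\tfrac23\alpha V^{-1/2}v)\le\mu(V)\}$$
is closed, convex and symmetric, and has Gaussian measure at least $1/2$. It contains the ball of radius $1/2$. Otherwise it would lie in a centered slab of half-width at most $1/2$, whose measure is below $1/2$.

The gauge $\mathsf N$ of $\mathcal K$ therefore satisfies $\mathsf N\le2\|\cdot\|$. The variable $\mathsf N(G)$ has a median at most one. By the Gaussian Poincaré inequality, its standard deviation is at most two. Hence $\mathbb E\mathsf N(G)\le3$.

Apply Lemma A.2 to $\mathsf N$ and to $\rho\|\cdot\|$. Except with probability $2e^{-\iota}$, we obtain $\mathsf N(W)\le32\iota$ and $\|b+W\|\le33\iota\sqrt m$. Then (6) gives
$$\|u\|\le99\iota\sqrt m,\qquad\mathsf N(u)\le2+32\iota+4\rho\cdot33\iota\sqrt m\le166\iota\le\alpha/48 .$$
So $48u/\alpha\in\mathcal K$. Since $D$ is convex and $D(0)=0$,
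$$D(2V^{-1/2}u)\le\tfrac1{16}D\big(\tfrac23\alpha V^{-1/2}(48u/\alpha)\big)\le\mu(V)/16 .$$
A union bound over at most $T$ stages completes the proof. ∎

### B.4 Proof of Theorem 3.4

We work on the events of Lemmas 3.2 and 3.3 and of two applications of (5) below. We also require $\|G\|\le3\sqrt{m\iota}$ at every draw, which fails with probability at most $e^{-\iota}$ per draw. The total failure probability is at most $(4T+3)e^{-\iota}\le\delta$. Since $V\succeq I/(8S^2)$, all perturbations and all weights $\hat\theta_\ell\pm\zeta$ then have norm at most
$$\bar S=9S\alpha\sqrt{m\iota}.$$

**Cancellation across stages.** Let $\varepsilon_\ell=D(2(\hat\theta_\ell-\theta^\star))$, so that $\varepsilon_1\le4S$. For every completed stage, Lemmas 3.2 and 3.3 give
$$N_{\ell+1}\varepsilon_{\ell+1}\le N_\ell\,\mu(V_\ell)/8\le\sum_{i\text{ in stage }\ell}D(\tfrac23\zeta_i).$$
Sum Lemma 3.1 over all pairs. The surplus of each stage absorbs the estimation term of the next, and an unpaired last round costs at most $2S$. Therefore
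$$R^T\le2R^T_{\mathcal A}+2\sum_i\langle\zeta_i,f(\pi_i^-)-f(\pi_i^+)\rangle+14Sk .$$

Let $X_i=|\langle\zeta_i,\Delta_i\rangle|\,\mathbb 1\{\|\zeta_i\|\le\bar S\}\in[0,2\bar S]$. Condition on the past, on $\zeta_i$ and on both actions of pair $i$. By Assumption 2.2, the conditional mean of $\Delta_i$ is within $2\eta$ of $f(\pi_i^-)-f(\pi_i^+)$. The first inequality in (5) now yields
$$R^T\le2R^T_{\mathcal A}+4\sum_iX_i+8\bar S\iota+2\bar S\eta T+14Sk. \tag{7}$$

**Novel pairs.** Each novel pair multiplies $\det P$ by at least $1+1/(2m\beta^2)$. By (4), there are at most $2m^2\beta^2\iota=12\kappa m^3\iota^2$ of them. Their contribution to $\sum_iX_i$ is $\widetilde O(\kappa Sm^{7/2})$.

**Routine pairs.** Consider the pairs that share one draw $\zeta=\alpha V_0^{-1/2}G$. Before each of them, $V\succeq V_0$ and $\det V\le2\det V_0$, so $V\preceq2V_0$. A routine update adds at most $V/4$, since $w_i\le1/4$ and $\|\Delta_i\|_{V^{-1}}\le1$. The routine pairs of this draw thus satisfy $\sum w_i\Delta_i\Delta_i^\top\preceq2V_0$, and hence $\sum w_iX_i^2\le2\alpha^2\|G\|^2$. Summing over the draws gives
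$$\sum_{\text{routine}}w_iX_i^2\le\Lambda:=162\,\alpha^2m^2\iota^3 .$$

We always have $1/w_i\le\kappa$. Suppose that pair $i$ has regret at most one, and that both its outcomes are within $1/S$ of their values under $f$. Then $|\langle\theta^\star,\Delta_i\rangle|\le3$, so $|c_i|\le4$ and $1/w_i\le57$. By the second inequality in (5), at most $R^T+2qT+\iota$ pairs violate these conditions. Cauchy–Schwarz gives
$$\begin{aligned}\sum_{\text{routine}}X_i&\le\sqrt{\Lambda\big(57T+\kappa(2qT+\iota+R^T)\big)}\\&\le\sqrt{\Lambda(57+2\kappa q)T}+\sqrt{\Lambda\kappa\iota}+2\kappa\Lambda+R^T/8 .\end{aligned}$$
Substituting both contributions into (7) and moving $R^T/2$ to the left proves (2).

**Expectation.** At most $18m\iota^2$ copies are launched. By Lemma A.3, those whose weights have norm at most $\bar S$ have total expected regret at most $18m\iota^2\bar S\,\mathcal R(\lceil T/m\rceil)$. On the event above, these are all the copies. With $\delta=1/T$, its complement contributes at most $2S$. This proves (3). ∎

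### B.5 Proofs of Corollaries 3.5 and 3.6

An informed leader with weights $\theta\ne0$ can simulate the bits for $S\theta/\|\theta\|$. Hence $S\,\mathsf R_{\rm inf}\le\mathsf R_{\rm pref}$. The other inequality in Corollary 3.5 follows from (3), because $\mathsf R_{\rm inf}$ is nondecreasing.

In Corollary 3.6, we may take $\eta=T^{-1/2}$ and $q\le S^2/T$. Term (III) is then at most $Sm\sqrt\kappa+S\sqrt{mT}$. It remains to give informed algorithms for $n\le T$.

Normalize $\|\theta\|=1$ and let $F=\langle\theta,f\rangle$. Repeat each query $\lceil16\log T\rceil$ times, and let $\tilde F_j$ be the median of the values $\langle\theta,z\rangle$ for query $j$. By Chebyshev's and Azuma's inequalities, all medians are accurate to within $2\eta$ with probability at least $1-1/T$. The failure event adds at most $2$ to the expected regret.

For (a), use the rule of Piyavskii (1972): query $\pi_j$ minimizes $\max_{l<j}\{\tilde F_l-L_f\|\pi-\pi_l\|_\infty\}$. For $j\ge2$, its gap is at most $2L_fd_j+4\eta$, where $d_j$ is its distance to the earlier queries. The queries with $d_j\ge d$ are $d$-separated, so there are at most $(2/d)^p$ of them. Hence $\sum_jd_j\le4n^{1-1/p}$, and $\mathcal R(n)=\widetilde O(L_fn^{1-1/p}+\sqrt n)$.

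For (b), let $\hat F$ and $\sigma$ be the kernel ridge estimate and posterior standard deviation at unit regularization. For any vector $\epsilon$ of observation errors, $|F-\hat F|\le(\|F\|_{\mathcal H}+\|\epsilon\|)\sigma$ (Anonymous, 2026, Lemma 3.2). Here $\|F\|_{\mathcal H}\le B_f$ and $\|\epsilon\|\le2$. Minimizing $\hat F-(B_f+2)\sigma$ to within $1/T$ therefore gives gaps of at most $2(B_f+2)\sigma+1/T$. The successive values of $\sigma^2$ at the queries sum to $O(\gamma_T)$ (Srinivas et al., 2010, Lemmas 5.3–5.4). Thus $\mathcal R(n)=\widetilde O((1+B_f)\sqrt{\gamma_Tn})$.

Substituting these rates into (3) proves both claims. ∎

## C THE PRICE OF UNKNOWN TRADE-OFFS: PROOFS

Every map $f$ into the unit ball is the equilibrium feature map of a strongly monotone game. Take one follower who chooses $x$ in the unit ball with utility $-\frac12\|x-f(\pi)\|^2$, and set $\varphi(\pi,x)=x$. For the lower bounds it therefore suffices to construct $f$.

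### C.1 Proof of Theorem 4.1

We give one class for each term. The theorem follows by choosing the class with the larger lower bound.

**Construction for the first term.** We may assume $\mathcal R(T/m)>0$. Set
$$h=\lfloor m/2\rfloor,\quad M=\Big\lceil\frac{16T}{h}\Big\rceil\le\frac{49T}m,\quad\tau=2\sqrt{\frac{\log(8T)}m},\quad\varepsilon=\min\Big\{1,\frac{m\mathcal R(T/m)}{98\,\tau T}\Big\}.$$
Let $\mathcal W$ be a finite $\nu$-net of the unit sphere, with $\nu=\min\{\tau,1\}/(2T)$. Let $\Pi=\mathcal W\times[M]$.

A game is specified by orthonormal vectors $u_1,\dots,u_h$ and a *key* $j(w)\in[M]$ for each $w\in\mathcal W$. Let $v(w)$ minimize $\langle w,\cdot\rangle$ over $\{\pm\varepsilon u_i\}$, with ties broken in a fixed order. Put $a(w)=\max_i|\langle w,u_i\rangle|$, and call $w$ *locked* if $a(w)\le\tau$. Define
$$f(w,j)=\begin{cases}0&\text{if $w$ is locked and }j\ne j(w),\\ v(w)&\text{otherwise.}\end{cases}$$

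**The informed leader.** Given a unit vector $\theta$, choose $w\in\mathcal W$ within distance $\nu$ of it. Try $(w,1),(w,2),\dots$ until the outcome is nonzero, and then repeat that action.

The optimal cost is at least $-\varepsilon(a(w)+\nu)$. Hence the outcome $v(w)$ has gap at most $2\varepsilon\nu$. The outcome $0$ occurs at most $M$ times and only if $w$ is locked, in which case its gap is at most $\varepsilon(\tau+\nu)$. For $1\le n\le T$, the regret is therefore at most
$$\varepsilon\tau\min\{n,M\}+2\varepsilon\nu n\le2\varepsilon\tau\min\{n,M\}\le\mathcal R(T/m)\min\{nm/T,1\}\le\mathcal R(n).$$
The last step uses concavity and monotonicity.

**The leader learning from preferences.** Draw the orthonormal frame and the keys uniformly and independently. Consider first the *null run*, in which every bit is a fair coin. Say that index $i$ is *seen* if some outcome equals $\pm\varepsilon u_i$. We show that at most $h/2$ indices are seen in expectation.

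*Indices first seen at an unlocked direction.* Fix $i$, and define a second game by deleting $u_i$ from the list and keeping the keys. If $h=1$, all its outcomes are zero. The two games agree at every action where the original outcome is not $\pm\varepsilon u_i$. With common randomness, the leader thus plays the same actions in both games, up to and including the round in which $i$ is first seen.

In the second game, the actions are independent of $u_i$ given the other vectors. Moreover, $u_i$ is conditionally uniform on the unit sphere of a subspace of dimension $d\ge m/2$. The spherical cap bound gives $\mathbb P(|\langle w,u_i\rangle|>\tau)\le2e^{-d\tau^2/2}$ for each direction $w$ played there. So $i$ is first seen at an unlocked direction with probability at most $2Te^{-m\tau^2/4}=1/4$.

*Indices first seen at a locked direction.* Each such index requires finding the key of a different locked direction. Given the frame and the past, a key not yet found is uniform over the untried values. If at most $M/2$ values have been tried, the next attempt succeeds with probability at most $2/M$. At most $2T/M$ directions ever receive more than $M/2$ attempts. The expected number of keys found is therefore at most $4T/M\le h/4$.

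These two bounds sum to $h/2$. Now let $\theta^\star=Su_{i^\star}$, with $i^\star$ independent and uniform on $[h]$. Until $i^\star$ is seen, every outcome has cost zero and every bit is fair. The true run can thus be coupled with the null run up to that time. It follows that $i^\star$ is never seen with probability at least $1/2$.

The outcome $-\varepsilon u_{i^\star}$ is attainable at the net point nearest to $u_{i^\star}$, so the optimal cost is $-\varepsilon S$. On average over the instances,
$$\mathbb ER^T\ge\frac{\varepsilon ST}2=\frac12\min\Big\{ST,\frac{Sm^{3/2}\mathcal R(T/m)}{196\sqrt{\log(8T)}}\Big\}.$$

**The second term.** This is the standard hypercube argument (Lattimore & Szepesvári, 2020, Chapter 24). Let $\Pi=\{\pm m^{-1/2}\}^m$ and $f(\pi)=\pi$, so that the informed regret is zero. Let $\theta^\star=\sqrt{m/(4T)}\,\sigma$, with $\sigma$ uniform on $\{\pm1\}^m$. Its norm is at most $1/2$.

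Flipping one sign changes each comparison logit by at most $2/\sqrt T$. Bernoulli laws whose logits differ by $a$ have Kullback–Leibler divergence at most $a^2/8$. The two transcripts thus have divergence at most $1/2$, and total variation distance at most $1/2$. On average over $\sigma$, each coordinate of each action has the wrong sign with probability at least $1/4$. Each such error costs $1/\sqrt T$, so $\mathbb ER^T\ge m\sqrt T/4$. ∎

### C.2 Proof of Theorem 4.2(a)

Group the coordinates into $m/2$ consecutive pairs, and put $b=m^{-1/2}(1,\dots,1)$. Let $E$ be the space of vectors that are constant on each pair and orthogonal to $b$. Let $F$ be the space of vectors that sum to zero on each pair. Every $w$ has an orthogonal decomposition $w=\langle w,b\rangle b+w_E+w_F$. For $\sigma\in\{\pm1\}^{m/2}$, define
$$v_\sigma=\frac{(\sigma_1,-\sigma_1,\dots,\sigma_{m/2},-\sigma_{m/2})}{\sqrt m},\qquad z_\sigma=\frac{b-4v_\sigma}5,\qquad\theta_\sigma=\frac S{\sqrt5}(2b+v_\sigma).$$
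Then $\|z_\sigma\|<1$ and $\|\theta_\sigma\|=S$. The entries of $\theta_\sigma$ are positive and within a factor of three of each other.

Let $\Pi$ be the set of nonnegative unit vectors. With the convention $0/0=0$, set
$$f_\sigma(w)=\begin{cases}z_\sigma&\text{if }\langle w,z_\sigma\rangle<-\|w_E\|,\\-w_E/\|w_E\|&\text{otherwise.}\end{cases}$$
Thus $f_\sigma(w)$ is the cheapest outcome at prices $w$ among $z_\sigma$ and the unit ball of $E$. An informed leader with nonzero $\theta\ge0$ announces $\theta/\|\theta\|$ and has zero regret.

Take $\theta^\star=\theta_\sigma$. Every outcome in $E$ has cost zero. The outcome $z_\sigma$ has cost $-2S/(5\sqrt5)<-S/6$ and is attained at $w=\theta_\sigma/S$.

For $w\ge0$, the absolute difference within each pair is at most the sum. Hence
$$\|w_F\|\le\|w-w_F\|\le\langle w,b\rangle+\|w_E\| .$$
Obtaining $z_\sigma$ therefore requires
$$4\langle w_F,v_\sigma\rangle>\langle w,b\rangle+5\|w_E\|\ge\|w_F\| .$$
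For fixed $w$ and uniform $\sigma$, Hoeffding's inequality bounds the probability of this event by $e^{-m/64}$.

Until $z_\sigma$ appears, the interaction coincides with a run that always returns $-w_E/\|w_E\|$ and fair bits. That run is independent of $\sigma$. By a union bound, $z_\sigma$ appears with probability at most $Te^{-m/64}\le1/2$. The average regret is therefore at least $ST/12$. ∎

### C.3 Proof of Theorem 4.2(b)

Assume $T\ge2$ and take $\delta=1/T$. Maintain $\bar\theta$ and $P$ as in Lemma A.1, using every comparison $\Delta^t=z^{t-1}-z^t$. At the start of an epoch, set $P_0=P$ and form the polytope
$$\mathcal C=\{\theta\ge0:\|P_0^{1/2}(\theta-\bar\theta)\|_\infty\le1\}.$$
If it is empty, replace it by $\{0\}$. Its vertices $\theta_1,\dots,\theta_N$ are nonnegative and have norm at most $4S\sqrt m$. Their number satisfies $N\le\binom{3m}m\le8^m$.

Launch one copy of $\mathcal A$ per vertex, and play the copies in cyclic order. End the epoch after the first cycle at whose end $\det P>2\det P_0$. By the determinant bound in (4), there are at most $m\iota+1$ epochs. Except with probability $1/T$, every $\mathcal C$ contains $\theta^\star$.

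Consider a complete cycle in an epoch with $\theta^\star\in\mathcal C$. Let $u_l$ be the value of $f$ at the action of copy $l$, and let $g_l$ be that copy's gap. For all $j$ and $l$,
$$\langle\theta_l,u_j-z^\star\rangle\le g_l+\langle\theta_l,u_j-u_l\rangle\le g_l+g_j+\langle\theta_l-\theta_j,u_j-u_l\rangle .$$
The vector $\theta^\star$ is a convex combination of the $\theta_l$, and $\|\theta_l-\theta_j\|_{P_0}\le2\sqrt m$. The regret of the cycle is therefore at most
$$2N\sum_{l=1}^Ng_l+2N\sqrt m\sum_{l=2}^N\|u_{l-1}-u_l\|_{P_0^{-1}}. \tag{8}$$

By Lemma A.3, the gaps of all copies have expected sum at most $(m\iota+1)8^m\cdot4S\sqrt m\,\mathcal R(T)$.

All actions of a cycle can be fixed at its start. By Jensen's inequality, each norm in (8) is then at most $6S\eta$ plus the conditional expectation of the corresponding $\|\Delta^t\|_{P_0^{-1}}$. Excluding the last cycle of an epoch, the squares of these norms sum to at most $2\beta^2$ over that epoch, because $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$. Each norm is at most $6S$. Hence
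$$\sum_t\|\Delta^t\|_{P_0^{-1}}\le\sqrt{2\beta^2(m\iota+1)T}+6S(m\iota+1)8^m ,$$
where $P_0$ refers to the epoch containing round $t$.

An incomplete final cycle costs at most $2S\cdot8^m$, and the failure event contributes at most $2S$. Summing (8) over the cycles and using $S\le\sqrt\kappa$ proves the claim. ∎
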